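# An oracle inequality for the selection of model selection criteria in Gaussian all-subsets regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized $C_p$ ($GC_p$) criterion has a penalty parameter $\lambda$, so choosing $\lambda$ amounts to choosing a criterion. We study this choice when all subsets of $k$ regressors are searched in a Gaussian linear model with $p$ responses. We construct a randomized rule for $\lambda$ and compare it with an oracle that knows the true loss of every criterion on the observed data. For every design and all coefficients, the risk of the rule is at most $1+O(\varepsilon)$ times that of the oracle, plus a term of order $\{\log(2kp)/\varepsilon\}^9$. If the covariance matrix is estimated with $m\ge p$ degrees of freedom, a term of order $kp^2/(m\varepsilon)$ is added. The proof runs a sequence of perturbed data sets backward in time. It also applies to arbitrary discontinuous predictors, with a remainder governed by the accuracy of a pilot estimator.

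*Mathematics Subject Classification.* Primary 62J05; Secondary 62H12.

*Key words and phrases.* Best subset selection; Data perturbation; Generalized $C_p$ criterion; Oracle inequality; Time reversal.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a non-stochastic $n\times k$ matrix of regressors. We work with the model
$$Y=\mathbf 1_n\mu'+X\Xi+\mathcal E,$$
where the rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ vectors and $\Sigma$ is positive definite. Put $q=\operatorname{rank}(\mathbf 1_n,X)$ and $N=qp$. One of the following two conditions is assumed throughout.

- $\Sigma$ is unknown and $m=n-q\ge p$. Then $S$ is the usual unbiased estimator of $\Sigma$ from the full model.
- $\Sigma$ is known. Then $S=\Sigma$ and $1/m$ is read as $0$. In this case $k$ may exceed $n$.

Nagai (2013) observed that an unbiased estimator of the predicted mean squared error (PMSE) need not be the best criterion to minimize. For ridge regression, he embedded $C_p$ in a family $GC_p$ indexed by a penalty parameter $\lambda$, and chose $\lambda$ by estimating the PMSE after selection. Related proposals for variable selection are due to Breiman (1992), Ye (1998) and Shen and Ye (2002). The question behind them is whether the data can identify the best criterion.

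For univariate ridge regression and for small lists of models, $C_p$ itself is optimal to first order under standard conditions (Shibata, 1981; Li, 1986, 1987). When all subsets are searched, the choice of criterion matters at first order. No procedure can then match the risk of the best subset, because a factor of order $\log k$ is unavoidable (Foster and George, 1994). The appropriate benchmark is the best *criterion*.

The closest earlier results stop short of this benchmark.

- The inequalities of Birgé and Massart (2001), and those of Baraud, Giraud and Huet (2014) for arbitrary estimators, hold for every design. They lose a constant factor and charge order $\log k$ for each variable.
- Abramovich et al. (2006) obtain sharp minimax constants for orthogonal designs. Optimal calibration for large collections of models is among the open problems surveyed by Arlot (2019).
- Bellec (2018) treats affine estimators, and Bellec and Zhang (2021) treat Lipschitz estimators. A predictor obtained by subset selection is neither.
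- The coupled bootstrap of Oliveira, Lei and Tibshirani (2021) applies to any predictor. It is unbiased for the risk at an increased noise level.

Let $L(\lambda)$ be the realized loss of the predictor selected by $GC_p$. For $0<\varepsilon\le1/2$ we construct $\hat\lambda$ such that
$$E[L(\hat\lambda)]\le(1+C\varepsilon)\,E\Big[\min_{0\le\lambda\le\infty}L(\lambda)\Big]+C\Big\{\frac{\log^9(2kp)}{\varepsilon^9}+\frac{Np}{m\varepsilon}\Big\}.\tag{1}$$
Here and below, $C$ denotes an absolute constant whose value may change. No sparsity, signal strength or eigenvalue condition is needed. The minimum in (1) is inside the expectation. Hence no other data-driven choice of $\lambda$ can gain more than the error terms, however many further levels of selection it uses.

The rule is randomized. We do not claim that the exponent 9 is optimal, or that the rule can be computed quickly. A simpler version needs only repeated runs of the search and competes with the best of finitely many fixed criteria.

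Section 2 introduces the criterion and the oracle. Section 3 defines the rule and states the results. The proofs are in the Appendix.

## 2. Generalized $C_p$ criterion

For a predictor $\hat Y$, put
$$L(\hat Y)=\operatorname{tr}\{(\hat Y-E[Y])\Sigma^{-1}(\hat Y-E[Y])'\}.$$
Its PMSE is $np+E[L(\hat Y)]$.

A *model* is a subset $A\subset\{1,\dots,k\}$ whose regressors, together with $\mathbf 1_n$, are linearly independent. Let $\hat Y_A$ be its least squares fit, and put $W_A=(Y-\hat Y_A)'(Y-\hat Y_A)$ and $D_A=p(|A|+1)$. Following Atkinson (1980) and Nagai (2013), define
$$GC_p(A,\lambda)=\lambda\operatorname{tr}(W_AS^{-1})+2D_A .$$
Let $A(\lambda)$ be the minimizer. Ties are broken in favour of the smaller size and then by a fixed order. The value $\lambda=\infty$ stands for the full least squares fit. We write
$$L(\lambda)=L(\hat Y_{A(\lambda)}),\qquad R^*=E\Big[\min_{0\le\lambda\le\infty}L(\lambda)\Big].$$

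A *best subset fit* is a fit $\hat Y_A$ that minimizes $\operatorname{tr}(W_AS^{-1})$ among models of the same size. Every $\hat Y_{A(\lambda)}$ is a best subset fit, and at most $q$ different fits occur as $\lambda$ varies.

The following standard observation (cf. Foster and George, 1994) shows that $\lambda$ has to depend on the data. It is proved in Appendix A.1.

**Proposition 1.** *Let $p=1$, let $\Sigma=1$ be known, and suppose that $X'\mathbf 1_n=0$ and $X'X=I_k$. For all large $k$ and every $\lambda$, there is a $\Xi$ with $R^*\ge\sqrt k/C$ and $E[L(\lambda)]\ge R^*(\log k)/C$.*

The derivative-based double optimization of Nagai (2013) does not remedy this. Since $A(\lambda)$ is locally constant for almost every $Y$, the derivative correction vanishes. The second-level criterion then reduces to $C_p$, or to its modified version.

## 3. Optimization of the penalty parameter

### 3.1. Canonical form and perturbed data

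Let the columns of $Q$ be an orthonormal basis of the span of $(\mathbf 1_n,X)$, and put $y=\operatorname{vec}(Q'YS^{-1/2})$. Conditionally on the residual matrix $(I_n-QQ')Y$,
$$y\sim N_N(\theta,\Omega),\qquad \Omega=(S^{-1/2}\Sigma S^{-1/2})\otimes I_q ,$$
where $\theta=\operatorname{vec}(Q'E[Y]S^{-1/2})$. With the residual matrix held fixed, a predictor whose columns lie in this span becomes a map $g:\mathbb R^N\to\mathbb R^N$. Its loss is $(g(y)-\theta)'\Omega^{-1}(g(y)-\theta)$.

We therefore consider measurable maps $g_1,\dots,g_K$, with $g_K(y)=y$, and a further measurable map $a$, called the *pilot*. Fix $\Lambda\ge3\log(2NK)$. Let $H$ be the smallest power of two with $H\ge18(N+\Lambda)$, and set
$$\eta=1/H,\qquad c=1-\eta,\qquad \tau=(1-c^2)^{1/2}.$$
Let $z_s,w_s$ $(s\ge0)$ be independent $N_N(0,I)$ vectors, independent of the data. Starting from $y_0=y$, define
$$\begin{aligned}a_s&=a(y_s+z_s),&\tilde y_s&=cy_s+\eta a_s,\\ y_{s+1}&=\tilde y_s+\tau w_s,&v_{s+1}&=\tilde y_s-(c^2/\tau)w_s .\end{aligned}\tag{2}$$
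The second line is the usual Gaussian splitting into training and validation data, as in the coupled bootstrap. The first line approximately removes the variance that the splitting adds. This step is in the spirit of sample amplification (Axelrod et al., 2020).

Our assumption on the canonical model is
$$u:=\|\Omega-I\|_{\rm op}\le\tfrac12,\qquad P\big(\|a(y+z_0)-\theta\|^2>\rho\big)\le e^{-\Lambda}.\tag{3}$$
The numbers $u$ and $\rho$ may depend on the unknown parameters. They appear only in the analysis.

Call two laws $P_1,P_2$ *$(\gamma,\delta)$-close* if $P_1(B)\le e^\gamma P_2(B)+\delta$ and $P_2(B)\le e^\gamma P_1(B)+\delta$ for every event $B$. This notion comes from differential privacy (Dwork and Roth, 2014). The next lemma is proved in Appendix A.2.

**Lemma 1.** *Assume (3). Let $\bar\rho\ge\rho+Nu^2+\Lambda$ satisfy $\eta(\bar\rho\Lambda)^{1/2}\le1$. Then the law of $(y_1,v_1)$ is $(C\eta(\bar\rho\Lambda)^{1/2},Ce^{-\Lambda})$-close to a law under which:*

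1. *$y_1\sim N_N(\theta,\Omega)$;*
2. *given $y_1$, the vector $v_1$ has a normal law $G(\cdot\mid y_1)$, whose covariance matrix is at most $I/\eta$ and whose mean is within $2u\|y_1-\theta\|$ of $\theta$.*

Read backward, the sequence (2) thus resembles a stream of data sets $y_s$, each followed by a fresh noisy observation $v_s$ of $\theta$. The observed data set $y_0$ comes last and has no validation vector. However, the end of the stream is nearly stationary. A rule that does well on average over the last steps therefore does well at $y_0$, provided that the length of the stream is random.

### 3.2. The selection rule

We first screen out extreme candidates. Let $\bar g_j(y)=g_j(y)$ if $\|g_j(y)-y\|^2\le H$, and let $\bar g_j(y)=y$ otherwise.

The rule uses a set $\mathcal X$, a label $J(y,x)$ for each $x\in\mathcal X$, and probability measures $\pi_s$ on $\mathcal X$. There are two versions.

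- **Method 1.** $\mathcal X=\{1,\dots,K\}$, $J(y,x)=x$, and $\pi_s$ is uniform.
- **Method 2.** $\mathcal X=\mathbb R^N$, and $J(y,x)$ is the smallest $j$ minimizing $\|\bar g_j(y)-x\|$. The measure $\pi_s$ is the equally weighted mixture of $N_N(a_s,\sigma^2I)$ over $\sigma^2\in\{1,2,4,\dots,H\}$.

In both cases write $\varphi_s(x)=\bar g_{J(y_s,x)}(y_s)$.

**Definition 1.** Let $0<\varepsilon\le1/2$ and $b=\varepsilon\eta/2$. Draw $T$ uniformly from $\{0,\dots,H-1\}$, independently of everything else. Put $\nu_T=\pi_T$. For $s=T,\dots,1$, define probability measures
$$\nu_s^+(dx)\propto\exp\{-b\|\varphi_s(x)-v_s\|^2\}\,\nu_s(dx),\qquad \nu_{s-1}=(1-\eta)\nu_s^++\eta\pi_{s-1}.\tag{4}$$
Draw $x$ from $\nu_0$ and select $\hat\jmath=J(y,x)$. If that candidate was screened out, select $\hat\jmath=K$ instead.

The output $g_{\hat\jmath}(y)=\varphi_0(x)$ is one of the original predictors, evaluated at the original data. Method 1 evaluates the candidates and the pilot at most $H$ times each.

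Recursion (4) is of the fixed-share type (Herbster and Warmuth, 1998). Averaging over horizons is the device behind progressive mixtures (Catoni, 2004). The normal measures of Method 2 are borrowed from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). To our knowledge, the new step is to apply these tools to the reversal of (2).

The following theorem is proved in Appendix A.3.

**Theorem 1.** *Let $y\sim N_N(\theta,\Omega)$ and assume (3). Method 1 satisfies*
$$E\|g_{\hat\jmath}(y)-\theta\|^2\le(1+C\varepsilon)\min_jE\|g_j(y)-\theta\|^2+C\Big\{\frac{(\rho\Lambda^3)^{1/2}}{\varepsilon^{2}}+\frac{\Lambda^3}{\varepsilon^3}+\frac{Nu^2}{\varepsilon}\Big\},$$
*and Method 2 satisfies*
$$E\|g_{\hat\jmath}(y)-\theta\|^2\le(1+C\varepsilon)E\min_j\|g_j(y)-\theta\|^2+C\Big\{\frac{(\rho\Lambda)^{3/4}}{\varepsilon^{3/2}}+\frac{\Lambda^3}{\varepsilon^3}+\frac{Nu^2}{\varepsilon}\Big\}.$$

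When $\Omega=I$, the dimension enters only through $\Lambda$. The exponents of $\rho$ are less than one. Consequently, a pilot that is accurate only up to logarithmic factors is enough to recover the exact leading constant.

### 3.3. Optimality of the selected criterion

We return to regression and put
$$\Lambda=3\log(2NkK),\qquad h=1+\Lambda/p .$$
The pilot is the fit selected by $GC_p$ with the conservative value $\lambda=1/(10h)$.

To select $\lambda$, take $K=q$. For $d=0,\dots,q-1$, let $g_{d+1}$ be the fit of size $d$ selected by $GC_p$ for some $\lambda$, if there is one. Otherwise let $g_{d+1}$ be the full fit. Apply Method 2, and let $\hat\lambda$ be any penalty parameter that produces the chosen fit.

The next two theorems are proved in Appendix A.5.

**Theorem 2.** *Under either condition of Section 1, for all $X,\mu,\Xi,\Sigma$ and $0<\varepsilon\le1/2$,*
$$E[L(\hat\lambda)]\le(1+C\varepsilon)R^*+C\Big\{\frac{h^6\Lambda^3}{\varepsilon^9}+\frac{Np}{m\varepsilon}\Big\}.\tag{5}$$
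*More generally, let $\hat Y_1,\dots,\hat Y_K$ be predictors that always return a best subset fit, with $\hat Y_K$ the full fit.*

1. *Method 2 satisfies (5) with $E[L(\hat Y_{\hat\jmath})]$ on the left and $E[\min_jL(\hat Y_j)]$ in place of $R^*$.*
2. *Method 1 satisfies*
$$E[L(\hat Y_{\hat\jmath})]\le(1+C\varepsilon)\min_jE[L(\hat Y_j)]+C\Big\{\frac{h^2\Lambda^3}{\varepsilon^5}+\frac{Np}{m\varepsilon}\Big\}.$$

For $K=q$ we have $h\le2\Lambda\le C\log(2kp)$, so (5) gives (1).

Part 1 can also be applied to the $q$ best subset fits of all sizes. The rule then competes simultaneously with every method that chooses a size and reports the best subset of that size. For $p=1$ this includes AIC, BIC, the risk inflation criterion, and all nonlinear or data-driven penalties on the size.

**Corollary 1.** *Consider a sequence of problems with $p$ fixed, in which either $\Sigma$ is known or $\limsup q/n<1$. Take $\varepsilon=\Lambda^{-1/9}/2$. If $R^*/\log^{10}(2k)\to\infty$, then $E[L(\hat\lambda)]/R^*\to1$.*

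Indeed, $R^*\le N$ forces $k\to\infty$, so $\varepsilon\to0$. The remainder in (5) is $O(\log^{10}(2k))$, and $E[L(\hat\lambda)]\ge R^*$ always holds.

Exhaustive search may be replaced by any other way of producing candidates, such as a stepwise search or a nonconvex penalty. The remainder is then expressed through the ideal subset risk $r=\min_AE[L(\hat Y_A)]$.

**Theorem 3.** *Assume either condition of Section 1. Let $\hat Y_1,\dots,\hat Y_K$ be measurable predictors with columns in the span of $(\mathbf 1_n,X)$, with $\hat Y_K$ the full fit. Method 2, with the above pilot, satisfies*
$$E[L(\hat Y_{\hat\jmath})]\le(1+C\varepsilon)E[\min_jL(\hat Y_j)]+C\Big\{\frac{(h\Lambda r)^{3/4}}{\varepsilon^{3/2}}+\frac{\Lambda^3}{\varepsilon^3}+\frac{Np}{m\varepsilon}\Big\}.$$

## A. Appendix

We use the following inequality (Boucheron, Lugosi and Massart, 2013, Example 2.12). For independent standard normal $Z_i$, a real vector $\alpha$ and $x>0$,
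$$P\Big(\sum_i\alpha_i(Z_i^2-1)>2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x\Big)\le e^{-x}.\tag{6}$$
In particular, $P(\chi_D^2>2D+3x)\le e^{-x}$.

We also use four immediate properties of closeness.

- If $P_1$ and $P_2$ are equivalent, then $P_1(B)\le e^\gamma P_2(B)+P_1(\log(dP_1/dP_2)>\gamma)$.
- Closeness is preserved when the same Markov kernel is applied to both laws.
- The ends of a chain of $j$ successive $(\gamma,\delta)$-close pairs are $(j\gamma,je^{j\gamma}\delta)$-close.
- For $(\gamma,\delta)$-close laws and $0\le f\le M$, we have $E_1f\le e^\gamma E_2f+\delta M$.

### A.1. Proof of Proposition 1

Write $\Xi=(\xi_i)$ and $X'Y=(\xi_i+Z_i)$. The criterion keeps variable $i$ exactly when $(\xi_i+Z_i)^2>2/\lambda$. A kept variable contributes $Z_i^2$ to the loss, and a dropped one contributes $\xi_i^2$. Hence
$$\sum_iE\min(\xi_i^2,Z_i^2)\le R^*\le k+1 .$$

Suppose that $2/\lambda\le(\log k)/2$. Give $\lceil\sqrt k\rceil$ coefficients a common large value and set the others to zero. As this value grows, $R^*\to\lceil\sqrt k\rceil+1$ by dominated convergence. The zero coefficients give
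$$E[L(\lambda)]\ge(k/2)\,E[Z_1^2;\,Z_1^2>(\log k)/2]\ge k^{3/4}/C .$$

Otherwise take every $\xi_i=\sqrt{\log k}/4$. Each variable is dropped with probability tending to one. Thus $E[L(\lambda)]\ge k(\log k)/C$, whereas $k/C\le R^*\le k+1$. ∎

### A.2. Proof of Lemma 1

Put $e=y-\theta$. Then
$$\tilde y_0=\theta+c\{e+(\eta/c)(a_0-\theta)\}.$$
Given $y+z_0$, the vector $a_0$ is fixed and $e$ is normal with covariance $(\Omega^{-1}+I)^{-1}\ge I/3$.

If $\|a_0-\theta\|^2\le\rho$, the shift $(\eta/c)(a_0-\theta)$ has Mahalanobis length $\omega\le2\eta\sqrt\rho$. In either direction, the log likelihood ratio between the shifted and unshifted conditional laws is $N(\omega^2/2,\omega^2)$ under the law in the numerator. The two conditional laws are therefore $(\omega^2/2+\omega\sqrt{2\Lambda},e^{-\Lambda})$-close. Integrating over $y+z_0$ and using (3), we find that the law of $\tilde y_0$ is $(C\eta(\bar\rho\Lambda)^{1/2},2e^{-\Lambda})$-close to $N_N(\theta,c^2\Omega)$.

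Suppose now that $\tilde y_0$ has exactly this normal law. Then $(y_1,v_1)$ is jointly normal, both means equal $\theta$, and
$$\begin{gathered}\operatorname{Var}(y_1)=\Omega_1:=c^2\Omega+\tau^2I,\qquad \operatorname{Cov}(v_1,y_1)=c^2(\Omega-I),\\ \operatorname{Var}(v_1)=c^2\Omega+(c^4/\tau^2)I\le I/\eta .\end{gathered}$$
The last inequality uses $\eta\le1/18$. Let $G$ be the conditional law of $v_1$ given $y_1$. Its mean is $\theta+c^2(\Omega-I)\Omega_1^{-1}(y_1-\theta)$. Since $\Omega_1\ge I/2$, it has the properties in part 2.

It remains to replace $\Omega_1$ by $\Omega$ in the law of $y_1$. These matrices commute. In either order, the ratios of their corresponding eigenvalues have the form $1+\alpha_i$, with $|\alpha_i|\le4\eta u\le1/2$. Under the law in the numerator, the log likelihood ratio is distributed as
$$\tfrac12\sum_i\{\alpha_iZ_i^2-\log(1+\alpha_i)\}\le\tfrac12\sum_i\alpha_i(Z_i^2-1)+\tfrac12\|\alpha\|_2^2 .$$
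By (6), with probability at least $1-e^{-\Lambda}$ this is at most
$$4\eta u\sqrt{N\Lambda}+4\eta u\Lambda+8\eta^2u^2N\le C\eta(\bar\rho\Lambda)^{1/2}.$$
Chaining the two comparisons proves the lemma. ∎

### A.3. Proof of Theorem 1

**Step 1: choice of a window.** Put
$$\bar\rho=\rho+Nu^2+\Lambda^3/\varepsilon^2,\qquad t=\varepsilon(\bar\rho\Lambda)^{-1/2}\le\varepsilon^2/\Lambda^2 .$$
Define $R$ and $\Delta$ as follows.

- For Method 1, $R=\min_jE\|g_j(y)-\theta\|^2$ and $\Delta=\Lambda/(\varepsilon t)$.
- For Method 2, $R=E\min_j\|g_j(y)-\theta\|^2$ and $\Delta=t^{-3/2}$.

In both cases $\Delta\ge\Lambda/(\varepsilon t)$. We shall prove
$$E\|g_{\hat\jmath}(y)-\theta\|^2\le(1+C\varepsilon)R+C(\Delta+Nu^2/\varepsilon).\tag{7}$$
This implies the theorem on expanding $\bar\rho$. Indeed, by Young's inequality, both $\varepsilon^{-2}(Nu^2\Lambda^3)^{1/2}$ and $\varepsilon^{-3/2}(Nu^2\Lambda)^{3/4}$ are at most $Nu^2/\varepsilon+\Lambda^3/\varepsilon^3$.

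Because of the screening, the left side of (7) is at most $2H+3N\le3H$. We may therefore assume $\Delta\le H$. Then $\eta\le t\le1$, so there is a power of two $W$ dividing $H$ such that
$$t/2<\eta W\le t .$$
Lemma 1 applies, because $\eta(\bar\rho\Lambda)^{1/2}\le\varepsilon/W$. The choice of $\Lambda$ also gives $H^3e^{-\Lambda}\le C$ and $\log H\le C\Lambda$.

**Step 2: time reversal.** Let $\psi(i)$ be the expectation of $\min\{\|g_{\hat\jmath}(y)-\theta\|^2,4H\}$ when the rule is run with the fixed horizon $i$. Fix $T\in\{W,2W,\dots,H\}$. Consider the path consisting of $y_0$ and the blocks $(a_i,y_{i+1},v_{i+1})$ for $0\le i\le T$.

The *forward kernel* generates block $i$ from $y_i$ by (2). We define a *backward kernel*, which generates $(v_i,y_{i-1},a_{i-1})$ from $y_i$ in two stages. First, it draws $v_i$ from $G(\cdot\mid y_i)$. Second, it draws $(y_{i-1},a_{i-1})$ from a fixed version of the actual conditional law of $(y_0,a_0)$ given $(y_1,v_1)$, evaluated at $(y_i,v_i)$.

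For $0\le s\le W$, let $P_s$ be the following law of the path. Draw $y_s\sim N_N(\theta,\Omega)$, and extend it independently to the right by the forward kernel and to the left by the backward kernel. Thus $P_0$ is the actual law. Write $E_s$ for expectation under $P_s$.

By Lemma 1, the laws of $(y_{s-1},a_{s-1},y_s,v_s)$ under $P_{s-1}$ and $P_s$ are $(C\varepsilon/W,Ce^{-\Lambda})$-close. Under both laws, the rest of the path is generated from this quadruple by the same kernel. Consequently,
$$P_s\text{ and }P_W\text{ are }(C\varepsilon,\,CWe^{-\Lambda})\text{-close}\qquad(0\le s\le W).\tag{8}$$

Let $\mathcal F_s$ be generated by $y_s$ and the blocks $s,\dots,T$. Both $\nu_s$ and $\varphi_s$ are $\mathcal F_s$-measurable. Put
$$f_s=\int\min\{\|\varphi_s(x)-\theta\|^2,4H\}\,\nu_s(dx).$$
Since (2) and (4) are homogeneous in time, $E_sf_s=\psi(T-s)$. Hence (8) gives
$$\psi(T-s)\le e^{C\varepsilon}E_Wf_s+C\qquad(1\le s\le W).\tag{9}$$

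**Step 3: the weights.** We now work under $P_W$. For $1\le s\le W$, the conditional law of $v_s$ given $\mathcal F_s$ is exactly $G(\cdot\mid y_s)$. Denote its mean by $\theta_s$.

Let $I_s$ be the indicator of the $\mathcal F_s$-measurable event
$$\|a_W-\theta\|^2\le\rho,\qquad \|y_i-\theta\|^2\le H/4\quad(s\le i\le W).$$
By (6), $P_i(\|y_i-\theta\|^2>H/4)\le e^{-\Lambda}$. Together with (3) and (8), this gives
$$P_W(I_s=0)\le CW^2e^{-\Lambda}\le C/H.\tag{10}$$
When $I_s=1$, we have, for every $x$,
$$\|\theta_s-\theta\|\le u\sqrt H,\qquad\|\varphi_s(x)-\theta\|\le\tfrac32\sqrt H,\qquad V_s(x):=\|\varphi_s(x)-\theta_s\|^2\le4H.\tag{11}$$

Define
$$U_s(x)=V_s(x)-2(\varphi_s(x)-\theta_s)'(v_s-\theta_s),\qquad \mathcal Z_s=\int e^{-bU_s}\,d\nu_s .$$
The function $U_s(x)$ differs from $\|\varphi_s(x)-v_s\|^2$ by a term free of $x$. Therefore $d\nu_s^+=e^{-bU_s}d\nu_s/\mathcal Z_s$.

The conditional covariance of $v_s$ is at most $I/\eta$, and $2b/\eta=\varepsilon$. Hence
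$$E_W[\mathcal Z_s\mid\mathcal F_s]\le\int e^{-b(1-\varepsilon)V_s}\,d\nu_s .$$
On $\{I_s=1\}$ we have $bV_s\le2\varepsilon$. The inequalities $-\log z\ge1-z$ and $1-e^{-x}\ge x(1-x/2)$ then yield
$$I_s\,E_W[-\log\mathcal Z_s\mid\mathcal F_s]\ge b(1-\varepsilon)^2I_s\int V_s\,d\nu_s.\tag{12}$$

Next, (4) gives $\nu_W\ge\eta\pi_W$ and $\nu_{s-1}\ge(1-\eta)\nu_s^+$. Also $(1-\eta)^W\ge e^{-2}$. Since $\nu_i^+$ has mass one, for every $1\le i\le W$,
$$\prod_{s=i}^W\mathcal Z_s\ge\eta e^{-2}\int\exp\Big(-b\sum_{s=i}^WU_s\Big)d\pi_W .$$
Let $\kappa$ be a nonrandom probability measure on $\mathcal X$. Let $\Gamma$ be a constant such that
$$\mathrm{KL}(\kappa\,\|\,\pi_W)+\log H+2\le\Gamma\quad\text{whenever }\|a_W-\theta\|^2\le\rho .$$
The set $\{s:I_s=1\}$ is empty or has the form $\{i,\dots,W\}$. Jensen's inequality therefore gives, for every path,
$$-\sum_{s=1}^WI_s\log\mathcal Z_s\le b\sum_{s=1}^WI_s\int U_s\,d\kappa+\Gamma .$$
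All terms are integrable by (11), and $E_W[U_s(x)\mid\mathcal F_s]=V_s(x)$. Taking expectations and using (12) and $bW>\varepsilon t/4$, we obtain
$$\frac{(1-\varepsilon)^2}{W}\sum_{s=1}^WE_W\Big[I_s\int V_s\,d\nu_s\Big]\le\frac1W\sum_{s=1}^WE_W\Big[I_s\int V_s\,d\kappa\Big]+\frac{4\Gamma}{\varepsilon t}.\tag{13}$$

**Step 4: choice of $\kappa$.** On $\{I_s=1\}$, screening does not increase the distance to $\theta$. Indeed, a screened candidate is farther than $\sqrt H/2$ from $\theta$, and its replacement $y_s$ is not.

*Method 1.* Let $\kappa$ be the point mass at an index $j^*$ attaining $R$, and put $\ell_s=\min\{\|g_{j^*}(y_s)-\theta\|^2,4H\}$. We can take $\Gamma=C\Lambda$. By (11),
$$I_s\int V_s\,d\kappa\le(1+\varepsilon)\ell_s+2u^2H/\varepsilon .$$

*Method 2.* Put $\ell_s=\min\{\min_j\|g_j(y_s)-\theta\|^2,4H\}$. The number $\varepsilon\Delta/\Lambda$ lies in $[1,H]$. Let $\sigma^2$ be the largest power of two not exceeding it, and take $\kappa=N_N(\theta,\sigma^2I)$. When $\|a_W-\theta\|^2\le\rho$,
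$$\mathrm{KL}(\kappa\,\|\,\pi_W)\le\frac{\rho}{2\sigma^2}+\log(1+\log_2H).$$
Now $\rho/(2\sigma^2)\le\bar\rho\Lambda/(\varepsilon\Delta)=\varepsilon t^{-1/2}$, and $\Lambda\le\varepsilon t^{-1/2}$. So we can take $\Gamma=C\varepsilon t^{-1/2}$.

Fix $y_s$, and let $g^*$ be a point nearest to $\theta$ among the $\bar g_j(y_s)$. Write $x=\theta+\sigma\zeta$ with $\zeta\sim N_N(0,I)$. Let $M$ be the maximum of $0$ and the numbers
$$\frac{\zeta'(\bar g_j(y_s)-g^*)}{\|\bar g_j(y_s)-g^*\|},\qquad\bar g_j(y_s)\ne g^* .$$
A union bound gives $E_\zeta M^2\le2\log K+2\le\Lambda$. Since $\varphi=\varphi_s(x)$ is at least as close to $x$ as $g^*$ is,
$$\|\varphi-\theta\|^2-\|g^*-\theta\|^2\le2\sigma\zeta'(\varphi-g^*)\le2\sigma M\big(\|\varphi-\theta\|+\|g^*-\theta\|\big).$$
Thus $\|\varphi-\theta\|\le\|g^*-\theta\|+2\sigma M$. By (11),
$$I_s\int V_s\,d\kappa\le(1+\varepsilon)\ell_s+C(\sigma^2\Lambda+u^2H)/\varepsilon,$$
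where $\sigma^2\Lambda/\varepsilon\le\Delta$.

For both methods we now have
$$\frac{\Gamma}{\varepsilon t}\le C\Delta,\qquad\frac{u^2H}{\varepsilon}\le C\Big(\frac{Nu^2}{\varepsilon}+\Delta\Big),\qquad E_W\ell_s\le e^{C\varepsilon}R+C .$$
The last bound follows from (8) and $E_s\ell_s\le R$. The right side of (13) is therefore at most $(1+C\varepsilon)R+C(\Delta+Nu^2/\varepsilon)$.

**Step 5: conclusion.** By (11),
$$f_s\le(1+\varepsilon)I_s\int V_s\,d\nu_s+2u^2H/\varepsilon+4H(1-I_s).$$
Combining this with (9), (10), (13) and Step 4 gives
$$\frac1W\sum_{s=1}^W\psi(T-s)\le(1+C\varepsilon)R+C(\Delta+Nu^2/\varepsilon).$$
As $T$ runs through $W,2W,\dots,H$, the horizons $T-s$ cover $\{0,\dots,H-1\}$ exactly once. Hence the same bound holds for the truncated risk of the rule in Definition 1.

Truncation has an effect only if $\|y-\theta\|^2>H/4$. This event has probability at most $e^{-\Lambda}$, and on it $\|g_{\hat\jmath}(y)-\theta\|\le3\|y-\theta\|$. By the Cauchy–Schwarz inequality, it contributes at most $CNe^{-\Lambda/2}\le C$ to the risk. This proves (7). ∎

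### A.4. Accuracy of the pilot

In canonical form, model $A$ is a subspace $\mathcal V_A$ of dimension $D_A$. Let $\Pi_A$ be the orthogonal projection onto it. Up to a term free of $A$, the quantity $\operatorname{tr}(W_AS^{-1})$ equals $\|y-\Pi_Ay\|^2$. The pilot is therefore $a(x)=\Pi_Ax$, where $A$ minimizes $\|x-\Pi_Ax\|^2+20hD_A$. Put
$$B_A=\|\theta-\Pi_A\theta\|^2,\qquad\rho=\min_A(3B_A+80hD_A).$$
Part 1 of the next lemma is a standard bound of the type in Birgé and Massart (2001).

**Lemma 2.** *Suppose that $u\le1/2$.*

1. *Condition (3) holds with this $\rho$.*
2. *If every $g_j(y)$ is a best subset fit, then $\rho\le Ch^2E\min_j\|g_j(y)-\theta\|^2$.*

*Proof.* Let $\xi$ be a centered normal vector with covariance at most $(5/2)I$. Apply (6) to its projection onto $\mathcal V_A+\mathbb R\theta$, with $x=\Lambda+(|A|+1)\log(2k)$. We have
$$\tfrac52\{2(D_A+1)+3x\}\le10hD_A,$$
and there are at most $k^d$ models of size $d$. Hence, with probability at least $1-e^{-\Lambda}$,
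$$|\xi'(g-\theta)|\le(10hD_A)^{1/2}\|g-\theta\|\qquad\text{for all }A\text{ and all }g\in\mathcal V_A.\tag{14}$$

For part 1, take $\xi=y+z_0-\theta$, and let $\hat A$ be the model chosen by the pilot. For any $A$, comparison with $\Pi_A\theta$ gives
$$\|a_0-\theta\|^2-2\xi'(a_0-\theta)+20hD_{\hat A}\le B_A-2\xi'(\Pi_A\theta-\theta)+20hD_A .$$
Apply (14) and the inequality $2(10hD)^{1/2}x\le x^2/2+20hD$ on both sides. This yields $\|a_0-\theta\|^2\le3B_A+80hD_A$.

For part 2, take $\xi=y-\theta$. For each size, fix a model $A_0$ with the smallest bias $B_{A_0}$ among models of that size. We have $\Omega\ge I/2$, and Chernoff's bound gives
$$P(\chi_D^2\le D/75)\le(e/75)^{D/2}\le5^{-D}.$$
So, with probability at least $3/4-e^{-\Lambda}\ge1/2$, inequality (14) holds and $\|\Pi_{A_0}\xi\|^2\ge D_{A_0}/150$ for all sizes.

On this event, let $g$ be any best subset fit, and let $A_0$ be the fixed model of the same size. Put $\ell=\|g-\theta\|^2$ and $D=D_{A_0}$. Then $B_{A_0}\le\ell$. Expanding $\|y-g\|^2\le\|y-\Pi_{A_0}y\|^2$ gives
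$$\frac D{150}\le\|\Pi_{A_0}\xi\|^2\le2\xi'(g-\theta)-2\xi'(\Pi_{A_0}\theta-\theta)+B_{A_0}-\ell\le4(10hD\ell)^{1/2}.$$
Thus $D\le Ch\ell$, and $\rho\le3B_{A_0}+80hD\le Ch^2\ell$. It follows that $\rho\le Ch^2\min_j\|g_j(y)-\theta\|^2$ with probability at least $1/2$, which proves part 2. ∎

### A.5. Proofs of Theorems 2 and 3

Put $\tilde u=\|\Omega^{-1}-I\|_{\rm op}$. If $\Sigma$ is known, then $\tilde u=0$. Otherwise $\tilde u$ is distributed as $\|Z'Z/m-I_p\|_{\rm op}$, where $Z$ is an $m\times p$ standard normal matrix. All singular values of $Z$ lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $m\ge p$, it follows that
$$E[\tilde u^2]\le Cp/m.\tag{15}$$

We condition on the residual matrix and write $E^\circ$ for the conditional expectation.

*The case $\tilde u>1/3$.* The screening gives
$$E^\circ[L(\hat Y_{\hat\jmath})]\le2N+2H(1+\tilde u)\le CH\tilde u^2 .$$
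By (15), this case contributes at most $C(Np/m+\Lambda)$ to the risk, which is within each stated remainder.

*The case $\tilde u\le1/3$.* Here $u\le3\tilde u/2\le1/2$, and $L$ lies between $1-\tilde u$ and $1+\tilde u$ times the Euclidean loss. Let $R^\circ=\min_jE^\circ[L(\hat Y_j)]$ for Method 1, and $R^\circ=E^\circ[\min_jL(\hat Y_j)]$ for Method 2. The full fit is a candidate, so $R^\circ\le N$. Hence
$$\tilde uR^\circ\le\varepsilon R^\circ+N\tilde u^2/\varepsilon .$$
Theorem 1 and Lemma 2(1) now give
$$E^\circ[L(\hat Y_{\hat\jmath})]\le(1+C\varepsilon)R^\circ+C\Big\{\Delta_0+\frac{\Lambda^3}{\varepsilon^3}+\frac{N\tilde u^2}{\varepsilon}\Big\},\tag{16}$$
where $\Delta_0=\varepsilon^{-2}(\rho\Lambda^3)^{1/2}$ for Method 1 and $\Delta_0=\varepsilon^{-3/2}(\rho\Lambda)^{3/4}$ for Method 2.

For Theorem 3, note that $E[L(\hat Y_A)]$ equals $D_A$ plus the squared bias in the metric of $L$. This squared bias is at least $2B_A/3$. Therefore $\rho\le Chr$.

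For Theorem 2, Lemma 2(2) gives $\rho\le Ch^2R^\circ$ for both methods. By Young's inequality,
$$\frac{(h^2\Lambda R^\circ)^{3/4}}{\varepsilon^{3/2}}\le\varepsilon R^\circ+\frac{h^6\Lambda^3}{\varepsilon^9},\qquad\frac{(h^2\Lambda^3R^\circ)^{1/2}}{\varepsilon^{2}}\le\varepsilon R^\circ+\frac{h^2\Lambda^3}{\varepsilon^5}.$$

Substitute these bounds into (16), take expectations, and use (15). For Method 1, use also $E[R^\circ]\le\min_jE[L(\hat Y_j)]$. This proves Theorem 3 and parts 1 and 2 of Theorem 2. Finally, the candidates that define $\hat\lambda$ are exactly the fits $\hat Y_{A(\lambda)}$ for $0\le\lambda\le\infty$, so (5) is a special case of part 1. ∎
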